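# Adaptive Detection of Arbitrary Finite-Alphabet Signals in Unknown Noise by Randomized Decision Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— One of $M$ known signals of length $t$ over a finite alphabet is sent through an unknown memoryless channel. The signal set may be any given code. We construct a detector whose error probability is at most 40 times the equivocation of a receiver that knows the channel but loses a random fraction $t^{-1/2+o(1)}$ of the samples, plus two remainders. One is smaller than every power of $t$, and the other is exponentially small in the training length. In particular, if the maximum *a posteriori* (MAP) error probability is at most $\exp(-t^\varepsilon)$ for some $\varepsilon>0$, then any unbounded training length gives vanishing error probability. The results hold for a nonparametric class of additive noise densities that contains the Laplace, logistic and Cauchy laws and all finite normal mixtures. For symmetric unimodal members of the class, no training is needed. They also hold for discrete channels with positive transition probabilities, if each signal uses each symbol at least a fixed fraction of the time. On such channels, a minimum-distance detector learned from the training data alone can need order $t^{(1-\varepsilon)/2}$ samples. Our detector is not computationally efficient.**

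***Index Terms*—Adaptive, decision feedback, detection, equivocation, nonparametric, training sequence, universal decoding.**

## I. Introduction

A receiver must decide which of $M$ known signals of length $t$ was sent. It knows that the channel is memoryless, but not the law of the noise. We ask what this ignorance costs when the signal set is prescribed and may be exponentially large.

Gustafsson, Hössjer, and Öberg [10] treated a fixed number of weak signals. They inserted a kernel density estimate, computed from $n$ training samples, into the MAP detector, and proved that its limiting error probability approaches the optimum as $n\to\infty$. They left open the comparison at finite $t$. They also proposed, without a convergence theorem, an on-line detector that learns the noise from its own decisions.

Both questions become harder for coded signals. A good code may operate so close to its threshold that a change of order $t^{-1/2}$ in the channel matters. Learning the channel to this accuracy takes about as many training samples as the signal has symbols. This is also the order of the general bounds of Guo *et al.* [9] for decision problems on product distributions. Decision feedback could supply the missing samples, but it appears circular, since the decisions are reliable only after the channel has been learned.

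Universal decoding avoids training altogether; see [4], [7], [13], and the recent treatment in [6]. Its guarantees concern an average over a random code ensemble, or a code selected from such an ensemble. Random coding also underlies the results on learned decoders in [3] and [14], while [17] learns within a class of nearest-neighbor decoders. These results do not say whether a given code that is reliable on a known channel stays reliable when the channel is unknown.

We show that it does, with almost no training, under the conditions of Section II. These require positive channel densities with regular likelihood ratios and at most Cauchy tails. In addition, either the noise is additive or the signals use every symbol with frequency bounded away from zero. Corollary 5.1 gives a detector $\hat\phi$, not depending on the channel, such that for all large $t$
$$
P_t(\hat\phi)\le 40H_t^{\beta_t}+e^{-c\log^2t}+Ce^{-cn},\qquad \beta_t\le t^{-1/2+o(1)}. \tag{1.1}
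$$
Here $H_t^\beta$ is the conditional entropy of the message for a receiver that knows the channel and has a fraction $\beta$ of its samples erased. The constants are uniform in $M$, the signals and their prior probabilities.

With a different tuning, a MAP error probability of $\exp(-t^\varepsilon)$ without erasures yields $\exp(-t^{\varepsilon'})+Ce^{-cn}$, for any $\varepsilon'<\varepsilon$ (Corollary 5.2). To our knowledge, such guarantees for a prescribed code are new even for discrete channels.

The proof has two parts. The first shows that an approximate channel table suffices for decoding any code. It uses a minimax detector over a neighborhood, in the spirit of Huber [11], and the "more capable" comparison of Körner and Marton [12]. Şaşoğlu [16] used that comparison to transfer a code between two known channels. We apply it to an unknown channel in a convex set.

The second part obtains the table from the received word. We alternate between estimating the table and choosing a signal, and prove that the Hamming distance to the transmitted signal contracts from any starting point. To control the repeated use of the same data, we perturb the table by the wavelet mechanism of differential privacy [18]. The use of such perturbations against overfitting is due to Dwork *et al.* [5]. The selection step is a minimum-complexity rule in the manner of [2].

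There are limits to what we prove. By Fano's inequality, $H_t^\beta$ is small when the MAP error probability with erasures is $o(1/t)$. We do not obtain a vanishing excess error when that probability stays constant. The weak signals of [10] and noise of bounded support are not covered, and the detector involves exhaustive optimization.

Section II gives the model. Sections III and IV construct the off-line and on-line parts of the detector. Section V contains the asymptotic consequences and two lower bounds. Proofs are in the Appendices.

## II. Detection Problem

### A. Model and Optimal Detector

Let $\mathcal A$ be an alphabet of $q\ge2$ symbols, and let $\boldsymbol s_1,\dots,\boldsymbol s_M\in\mathcal A^t$ be distinct. The transmitted index $\kappa$ has a known prior distribution, and $\boldsymbol S=\boldsymbol s_\kappa$. Given $\kappa$, the observations $X_1,\dots,X_t$ are independent, and $X_i$ has density $w_{S_i}$ on $\mathbb R$. The channel $w=(w_a)_{a\in\mathcal A}$ is unknown. For additive noise, $\mathcal A\subset\mathbb R$ and
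$$
\boldsymbol X=\boldsymbol s_\kappa+\boldsymbol N,\qquad w_a(y)=f(y-a). \tag{2.1}
$$

We write $P_t(\phi)=P(\phi\ne\kappa)$. The probability includes the training data and any randomization in $\phi$. The MAP detector for known $w$ is $\phi_0$. Logarithms are natural.

Erase each $X_i$ independently with probability $\beta$, and call the result $\boldsymbol X^\beta$. Let $P_t^\beta$ be the MAP error probability based on $\boldsymbol X^\beta$, and put $H_t^\beta=H(\kappa\mid\boldsymbol X^\beta)$. Fano's inequality gives
$$
H_t^\beta\le P_t^\beta\log(eM/P_t^\beta)\le(t\log q+2)(P_t^\beta)^{1/2}. \tag{2.2}
$$
The next lemma shows that erasure rates near $t^{-1/2}$ do little harm.

*Lemma 2.1:* If $\chi^2:=\max_{a,a'}\int w_{a'}^2/w_a\,dy-1$ is finite, then
$$
P_t^\beta\le P_t(\phi_0)^{1/2}\exp(\chi^2\beta^2t/2).
$$

### B. Regularity Conditions

Let $g(y)=1/(\pi(1+y^2))$. Our basic assumption on the channel is:

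ia) The $w_a$ are strictly positive, define distinct distributions, and satisfy $w_a\le Bg$ for some $B<\infty$.

We say that ii) holds if the receiver knows one of the following:

iia) The channel has the form (2.1). We then put $\sigma=1/q$.

iib) Every signal contains every symbol at least $\sigma t$ times, where $\sigma>0$.

In both cases $\sigma\le1/q$. Under iia), the signals are unrestricted.

For $0<b\le\infty$, add the supremum of $w_{a'}/w_a$ on $(-b,b)$ to its total variation there, and let $U(b)$ be the maximum of this sum over $a\ne a'$. Define
$$
T(b)=\max_{a\ne a'}\int_{|y|\ge b}w_a\left|\log\frac{w_a}{w_{a'}}\right|dy,\qquad h^2=\min_{a\ne a'}\int(\sqrt{w_a}-\sqrt{w_{a'}})^2dy,
$$
and
$$
\Gamma(\Delta)=\min\Big\{1,\ \frac2{h^2}\inf_b\big(3U(b)^2\Delta+T(b)\big)\Big\}.
$$
The function $\Gamma$ converts a perturbation of the channel into an erasure rate. Write $I(p,V)$ for the mutual information across a channel $V$ with input law $p$.

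*Lemma 2.2:* Assume ia). Let $V$ be any channel from $\mathcal A$ to $\mathbb R$ whose distribution functions differ from those of $w$ by at most $\Delta$ everywhere. Then, for every $p$,
$$
I(p,V)\ge(1-\Gamma(\Delta))\,I(p,w).
$$

For the asymptotic results we also assume:

ib) $\chi^2<\infty$, and $\Gamma(\Delta)\le\Delta^{1-o(1)}$ as $\Delta\to0$.

The following channels satisfy ia) and ib). Here $c$ and $C$ denote positive constants depending on the channel.

*Example 1 (Bounded Score):* In (2.1), let $f$ be positive and absolutely continuous, with $(1+y^2)f(y)$ bounded. Suppose that $\psi_0=-f'/f$ has bounded variation. Since
$$
\log(w_{a'}(y)/w_a(y))=\int_a^{a'}\psi_0(y-u)\,du,
$$
we have $U(\infty)<\infty$, and hence $\Gamma(\Delta)\le C\Delta$. This covers the Laplace, logistic and Cauchy laws, and Student laws with at least one degree of freedom.

*Example 2 (Normal Tails):* Suppose instead that $f$ is positive and absolutely continuous, $|\psi_0(y)|\le C(1+|y|)$, and $f(y)\le Ce^{-cy^2}$. The same identity gives $\chi^2<\infty$, $U(b)\le e^{C(1+b)}$ and $T(b)\le Ce^{-cb^2}$. Taking $b$ to be a large multiple of $\sqrt{\log(1/\Delta)}$ yields
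$$
\Gamma(\Delta)\le\Delta\exp\big(C\sqrt{\log(1/\Delta)}\big),\qquad \Delta\le1/2.
$$
This covers every finite normal mixture.

*Example 3 (Discrete Channels):* Consider a stochastic matrix with positive entries and distinct rows. Partition $\mathbb R$ into one interval for each output letter. The receiver replaces a letter by a draw from $g$ conditioned on its interval. The resulting channel is equivalent to the original one and has $U(\infty)<\infty$.

## III. Off-Line Detector

### A. A Rough Distance Function

The training sequence is used only to find a function $\rho:\mathcal A\times\mathbb R\to[0,1]$ with the following property, for some $0<\lambda\le1$:

iii) $\int\big(\rho(a',y)-\rho(a,y)\big)w_a(y)\,dy\ge\lambda$ whenever $a'\ne a$.

Thus $\rho$ should favor the correct symbol on average. It may be far from the log likelihood.

Suppose that for each $a$ we have $n$ independent training samples $\tilde X_{aj}$ from $w_a$, independent of $(\kappa,\boldsymbol X)$. Under iia), these can be translates of one noise sample. Let $K(y)=e^{-y^2/2}$, and define
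$$
\hat f_a(y)=\frac1n\sum_jK(y-\tilde X_{aj}),\qquad \hat\rho(a,y)=\frac12-\hat f_a(y)+\frac1{2n}\sum_j\hat f_a(\tilde X_{aj}).
$$
Let $\mu_a$ be the characteristic function of $w_a$, viewed in $L^2$ of the standard normal distribution. Put $\delta=\min_{a\ne a'}\|\mu_a-\mu_{a'}\|>0$. This is the kernel distance of [8].

*Lemma 3.1:* Assume ia). The function $\hat\rho$ satisfies iii) for every $\lambda\le\delta^2/4$, except with probability at most
$$
r_n=2q\exp(-n\delta^2/64).
$$
For symmetric unimodal additive noise, the fixed function $\rho(a,y)=1-K(y-a)$ satisfies iii) for some $\lambda>0$.

### B. Detection from an Approximate Channel Table

Choose $0<\eta\le1$ and an integer $J$ with $m=2^J\ge q$. Let $u_j$ be the $j/m$ quantile of $g$. These points divide $\mathbb R$ into cells $C_j=(u_{j-1},u_j]$, $1\le j\le m$.

A *table* is a real array $z=(z_{aj})$, with $a\in\mathcal A$ and $1\le j<m$. The true table is
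$$
F_{aj}=\int_{-\infty}^{u_j}w_a\,dy.
$$
Let $\mathcal V(z)$ be the set of stochastic matrices $V$ from $\mathcal A$ to $\{1,\dots,m\}$ such that
$$
\Big|\sum_{l\le j}V(l\mid a)-z_{aj}\Big|\le2\eta\qquad\text{for all }a,j.
$$

Let $D_z:\{1,\dots,m\}^t\to\{1,\dots,M\}$ minimize the largest error probability over the memoryless channels in $\mathcal V(z)$. A maximum over the empty set is zero, and ties are broken in a fixed order. There are finitely many rules, and the largest error probability of each is upper semicontinuous in $z$. Hence $z\mapsto D_z$ is measurable.

*Theorem 3.2:* Assume ia), and put
$$
\beta=\Gamma(3\eta+B2^{-J}). \tag{3.1}
$$
If $\|z-F\|_\infty\le\eta$, then the error probability of $D_z$ is at most $2H_t^\beta$ on every channel in $\mathcal V(z)$. If all ratios $w_{a'}/w_a$ are constant on each cell, one may instead take
$$
\beta=\min\{1,18U(\infty)^2\eta/h^2\}. \tag{3.2}
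$$

An empirical table reaches accuracy $\eta$ after about $\eta^{-2}$ samples. For $\eta$ near $t^{-1/2}$, this is nearly $t$. We now obtain the table from the received word instead.

## IV. On-Line Detector

### A. Construction

The detector has three ingredients.

*Empirical tables.* Each candidate $k$ gives a table $G(k)$. Its row $a$ is an empirical distribution function, evaluated at the $u_j$. Under iia), it is that of $X_i-s_{ki}+a$, $1\le i\le t$. Under iib), it is that of the $X_i$ with $s_{ki}=a$.

*Randomization.* View row $a$ of a table as a function $z_a(j/m)=z_{aj}$, with $z_a(0)=0$ and $z_a(1)=1$. For each dyadic interval $I=[x,x']\subset[0,1]$ of length at least $2/m$, put
$$
c_{aI}(z)=z_a\Big(\frac{x+x'}2\Big)-\frac{z_a(x)+z_a(x')}2.
$$
If $\Lambda_I$ is the tent function of height one on $I$, then
$$
z_a(j/m)=j/m+\sum_Ic_{aI}(z)\Lambda_I(j/m). \tag{4.1}
$$
Let $Q_z$ be the law of the random table with coefficients $c_{aI}(z)+\gamma\xi_{aI}$. Here the $\xi_{aI}$ are independent with density $e^{-|x|}/2$, and
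$$
\gamma=\eta/(12J).
$$

*A hidden validation set.* Include each position in a set $A$ independently with probability $\eta$. For $i\notin A$, let $Y_i$ be the index of the cell containing $X_i$. For $i\in A$, draw $Y_i$ independently and uniformly from $\{1,\dots,m\}$. Define
$$
d_A(l)=\sum_{i\in A}\rho(s_{li},X_i),\qquad p_z(l)=Q_z\{z':D_{z'}(\boldsymbol Y)=l\}.
$$
The rules $D_{z'}$ are not told which positions were replaced. Their mistakes therefore cannot systematically avoid $A$.

Start from $k_0=1$, and for $r=0,\dots,L-1$, where $L=\lceil\log t\rceil$, put
$$
k_{r+1}=\arg\min_l\big\{\lambda d_A(l)-2\log p_{G(k_r)}(l)\big\}. \tag{4.2}
$$
The final decision is
$$
\hat\phi=\arg\max_l p_{G(k_L)}(l). \tag{4.3}
$$

### B. Error Probability

Our main result holds at every finite length.

*Theorem 4.1:* Assume ia), ii), and iii), and let $\beta$ be as in Theorem 3.2. For every $t$, every signal set and all prior probabilities,
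$$
P_t(\hat\phi)\le40H_t^\beta+2\exp\left(-\frac{\lambda^2\sigma^2\eta^2t}{2^{14}BJ^3}\right). \tag{4.4}
$$

*Remark 1:* The contraction can be described as follows, ignoring constants and powers of $J$. A candidate with $d$ wrong symbols changes $\log p_{G(k)}$ by at most $d/(\eta t)$. Validation charges about $\eta d'$ to a candidate with $d'$ wrong symbols. One step therefore reduces $d$ to about $d/(\eta^2t)$, until the table is accurate enough for (4.3) to give an exact decision.

*Remark 2:* Suppose that signals of total prior probability $\pi_*<1$ violate iib). The receiver can discard them, and (4.4) then holds with $\pi_*$ added. Indeed, $(1-\pi_*)$ times the equivocation of the remaining signals is at most $H_t^\beta$.

## V. Asymptotics of the On-Line Detector

### A. Consistency and Rates of Convergence

In this subsection, the channel and $\sigma$ are fixed. Constants and the meaning of "large $t$" may depend on them and on the stated tuning constants. They do not depend on the signals, their priors, or $n$.

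Unless otherwise stated, we use
$$
\rho=\hat\rho,\qquad J=\lceil\log_2t\rceil,\qquad\lambda=(\log t)^{-1/2}.
$$
For symmetric unimodal additive noise, one may use the fixed $\rho$ of Lemma 3.1 and delete $r_n$ from the bounds.

*Corollary 5.1:* Assume ia), ib), and ii), and take $\eta=t^{-1/2}\log^3t$. For large $t$,
$$
P_t(\hat\phi)\le40H_t^{\beta_t}+e^{-c\log^2t}+r_n,\qquad \beta_t\le t^{-1/2+o(1)}.
$$
If $U(\infty)<\infty$, then $\beta_t=O(t^{-1/2}\log^3t)$.

The erasures can be removed from the comparison.

*Corollary 5.2:* Assume ia), ib), and ii). Let $0<\varepsilon'<\varepsilon\le1$, and choose $\eta^2t=t^{(\varepsilon+\varepsilon')/2}$. For large $t$,
$$
P_t(\phi_0)\le e^{-t^\varepsilon}\quad\Longrightarrow\quad P_t(\hat\phi)\le e^{-t^{\varepsilon'}}+r_n.
$$

For discrete channels, only a constant factor is lost in the exponent.

*Corollary 5.3:* Consider Example 3 under iib). Fix $J$ so that $2^J$ is at least the size of both alphabets, and represent output letters by unions of consecutive cells. Fix $0<\lambda\le\delta^2/4$. There are constants $c,C>0$ such that, for $1\le x\le t$ and $\eta=\sqrt{x/t}$,
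$$
P_t(\phi_0)\le e^{-Cx}\quad\Longrightarrow\quad P_t(\hat\phi)\le Cte^{-cx}+r_n.
$$

### B. Lower Bounds

Without prior information such as iii), a term exponential in $n$ cannot be avoided.

*Proposition 5.4:* Let $\mathcal A=\{-1,1\}$, with two equally likely signals $\boldsymbol s$ and $-\boldsymbol s$. Put $\varrho=\int\sqrt{w_1w_{-1}}\,dy$. Every detector with $n$ independent training samples per symbol has error probability at least $\varrho^{4n}/4$ on one of the channels $(w_1,w_{-1})$ and $(w_{-1},w_1)$. The MAP error probability on each is at most $\varrho^t/2$.

An *off-line M-detector* uses the training data to choose a real function $\tilde\rho(a,y)$. It then minimizes $\sum_i\tilde\rho(s_{ki},X_i)$, breaking ties uniformly. The choice of $\tilde\rho$ may depend on $t$ and $M$, but not on the signals or on $\boldsymbol X$. The off-line detector of [10] has this form. Such detectors can need far more training than ours.

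*Proposition 5.5:* Let $0<\varepsilon<1$, and let $t$ be large. There are two channels with two inputs, four outputs and all transition probabilities at least $1/16$ for which the following holds. For every off-line M-detector with
$$
n\le t^{(1-\varepsilon)/2}/2400,
$$
there is a set of equally likely signals, satisfying iib) with $\sigma=1/10$, such that:

- the MAP error probability is at most $e^{-t^\varepsilon}$ on both channels;
- the M-detector has error probability at least $1/3$ on one of them.

This is a finite-length form of the familiar limitation of a single additive metric on a nonconvex set of channels; cf. [1], [13]. For the channels in the proof, the Hamming distance satisfies iii) with $\lambda=1/2$, and $B,U(\infty),h^{-1},\chi^2$ are bounded uniformly in $t$. The on-line detector therefore has vanishing error probability on the same signals with no training.

## Appendix I
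## Proofs from Sections II and III

### Proof of Lemma 2.1

Fix $a_0\in\mathcal A$. Replace each erasure by a draw from $w_{a_0}$, and apply $\phi_0$. The resulting channel $\tilde w_a=(1-\beta)w_a+\beta w_{a_0}$ satisfies $\int\tilde w_a^2/w_a\,dy\le1+\beta^2\chi^2$. The Cauchy–Schwarz inequality bounds the error probability by $P_t(\phi_0)^{1/2}(1+\beta^2\chi^2)^{t/2}$. □

### Proof of Lemma 2.2

Put $w_p=\sum_ap_aw_a$ and $v(p)=\sum_ap_a(1-p_a)$. Relative entropy dominates the squared Hellinger distance, so
$$
I(p,w)\ge\sum_ap_a\|\sqrt{w_a}-\sqrt{w_p}\|_2^2\ge\frac12\sum_{a,a'}p_ap_{a'}\|\sqrt{w_a}-\sqrt{w_{a'}}\|_2^2\ge\frac{h^2}2v(p). \tag{A1}
$$
The middle step holds because a mean squared distance is minimized at the mean.

Fix $b$ with $U=U(b)<\infty$, and put
$$
\ell_a(y)=1_{\{|y|<b\}}\log(w_a(y)/w_p(y)).
$$
For each $y$, the numbers $p_ae^{\ell_a(y)}$ sum to one. Comparing this distribution with the posterior under $V$ gives
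$$
I(p,V)\ge\sum_ap_a\int\ell_a\,dV_a. \tag{A2}
$$
Jensen's inequality gives $\log(w_a/w_p)\le\sum_{a'}p_{a'}\log(w_a/w_{a'})$. Using this on $|y|\ge b$, we obtain
$$
\sum_ap_a\int\ell_aw_a\,dy\ge I(p,w)-T(b)v(p). \tag{A3}
$$

On $(-b,b)$, the ratio $w_p/w_a$ is at least $1/U$. Its variation and its distance from one are each at most $(1-p_a)U$. The logarithm is $U$-Lipschitz on $[1/U,\infty)$. Including the two possible jumps at $\pm b$, the variation of $\ell_a$ is therefore at most $3(1-p_a)U^2$.

Write $\ell_a$ as a difference of monotone functions, and each of these as a constant plus a mixture of indicators of half-lines. This gives
$$
\Big|\int\ell_a\,dV_a-\int\ell_aw_a\,dy\Big|\le3(1-p_a)U^2\Delta. \tag{A4}
$$
By (A2)–(A4),
$$
I(p,V)\ge I(p,w)-(3U^2\Delta+T(b))v(p).
$$
Apply (A1), optimize over $b$, and use $I(p,V)\ge0$. □

### Proof of Lemma 3.1

Let $e_y(\omega)=e^{i\omega y}$, so that $\langle e_y,e_{y'}\rangle=K(y-y')$. If $\hat\mu_a$ is the average of the $e_{\tilde X_{aj}}$, then
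$$
\hat\rho(a,y)=\tfrac12\|e_y-\hat\mu_a\|^2\in[0,1].
$$
The integral in iii) equals
$$
\tfrac12\big(\|\mu_a-\hat\mu_{a'}\|^2-\|\mu_a-\hat\mu_a\|^2\big).
$$
This is at least $\delta^2/4$ if $\|\hat\mu_a-\mu_a\|\le\delta/4$ for all $a$.

Each of these norms has mean at most $n^{-1/2}$, and changes by at most $\sqrt2/n$ when one sample changes. For $n\ge64/\delta^2$, McDiarmid's inequality bounds the total failure probability by $qe^{-n\delta^2/64}$. For smaller $n$, we have $r_n>1$.

A symmetric unimodal $f$ is a mixture of uniform densities on intervals $[-b,b]$. Each function $x\mapsto\int_{-b}^bK(y-x)\,dy$ is strictly decreasing in $|x|$. Hence $(K*f)(0)>(K*f)(a'-a)$, which proves the last assertion. □

### Proof of Theorem 3.2

Let $V\in\mathcal V(z)$, and place the mass $V(j\mid a)$ at a fixed point of $C_j$. The resulting distribution functions are within $3\eta$ of those of $w$ at the $u_j$. Each cell has $w_a$-probability at most $B/m$, so they are within $3\eta+B/m$ everywhere. By Lemma 2.2,
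$$
I(p,V)\ge(1-\beta)I(p,w)\qquad\text{for all }p\text{ and all }V\in\mathcal V(z). \tag{A5}
$$
If the likelihood ratios are constant on cells, take $b=\infty$ in the proof of that lemma. Then (A4) involves only the points $u_j$, and (A5) holds with (3.2).

Now draw $V$ from any finitely supported prior on $\mathcal V(z)$, independently of $\kappa$. Send $\boldsymbol S$ through this one channel to obtain $\boldsymbol Y$. Generate $\boldsymbol X^\beta$ independently of $(V,\boldsymbol Y)$ given $\kappa$. Put
$$
Z_i=(Y_1,\dots,Y_{i-1},X^\beta_{i+1},\dots,X^\beta_t),
$$
and let $p_i$ be the conditional law of $S_i$ given $Z_i$.

Given $Z_i$ and $S_i=a$, the law of $Y_i$ is $E[V(\cdot\mid a)\mid Z_i,S_i=a]$. The constraints defining $\mathcal V(z)$ are convex and act on each row separately. These conditional laws therefore form a matrix in $\mathcal V(z)$, with rows of zero probability taken from any member. By (A5),
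$$
I(\kappa;Y_i\mid Z_i)\ge I(S_i;Y_i\mid Z_i)\ge(1-\beta)E\,I(p_i,w)=I(\kappa;X_i^\beta\mid Z_i).
$$
The equality holds because $X_i^\beta$ depends on $(\kappa,Z_i)$ only through $S_i$. Thus
$$
H(\kappa\mid Z_i,Y_i)\le H(\kappa\mid Z_i,X_i^\beta).
$$
These inequalities telescope to $H(\kappa\mid\boldsymbol Y)\le H_t^\beta$.

Every probability vector $\nu$ satisfies $1-\max_k\nu_k\le H(\nu)$. The Bayes error probability for each prior on $V$ is therefore at most $H_t^\beta$. There are finitely many deterministic detectors, so the minimax theorem gives a randomized detector with error probability at most $H_t^\beta$ on all of $\mathcal V(z)$.

At each input, replace its random decision by its most probable decision. Every other index had probability at most $1/2$, so the error probability at most doubles. The rule $D_z$ does at least as well in the worst case. □

## Appendix II
## Proof of Theorem 4.1

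Denote the exponent in (4.4) by
$$
\mathcal E=\frac{\lambda^2\sigma^2\eta^2t}{2^{14}BJ^3}.
$$
We may assume $\mathcal E\ge1/2$, since the bound otherwise exceeds one. Note that $B\ge1$. Let $d(k)$ be the Hamming distance between $\boldsymbol s_k$ and $\boldsymbol S$, and put
$$
R(k)=\frac{2Jd(k)}{\sigma\gamma t},\qquad\alpha=\frac{\eta\lambda^2}{4B}.
$$
Then
$$
\alpha d(k)=\Theta R(k),\qquad\text{where }\ \Theta=\frac{\lambda^2\sigma\eta^2t}{96BJ^2}\ge160\,\mathcal E\ge80. \tag{A6}
$$

We compare all weights used by the detector with $p_F$. The detector cannot compute $p_F$, but it depends on the data only through $\boldsymbol Y$. The first comparison is deterministic, so it applies to candidates chosen from the data.

*Lemma II.1:* For all $k,l$,
$$
e^{-R(k)}p_{G(\kappa)}(l)\le p_{G(k)}(l)\le e^{R(k)}p_{G(\kappa)}(l).
$$

*Proof:* A row given by a point mass has exactly $J$ nonzero coefficients $c_{aI}$, each equal to $\pm1/2$. The coefficients of an empirical row are averages of such vectors.

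Under iia), only $d(k)$ points change in each of the $q$ rows. Hence
$$
\|c(G(k))-c(G(\kappa))\|_1\le qJd(k)/t.
$$

Under iib), let $I_a$ and $I_a'$ be the positions of $a$ in the two signals. The uniform distributions on these sets have $\ell^1$ distance at most $2|I_a\triangle I_a'|/(\sigma t)$. Since $\sum_a|I_a\triangle I_a'|=2d(k)$, the coefficient distance is at most $2Jd(k)/(\sigma t)$.

In both cases it is at most $\gamma R(k)$. The ratio of the two product Laplace densities therefore lies between $e^{-R(k)}$ and $e^{R(k)}$. □

*Lemma II.2:* Except with probability $e^{-\mathcal E}$, we have for all $l$
$$
p_{G(\kappa)}(l)^2\le1.04\,p_F(l),\qquad|p_{G(\kappa)}(l)-p_F(l)|\le0.1.
$$

*Proof:* Condition on $\kappa$, and put $W=\|c(G(\kappa))-c(F)\|_2$. Each row of $c(G(\kappa))$ averages at least $\sigma t$ independent vectors of norm $\sqrt J/2$. Their mean is the corresponding row of $c(F)$. Thus
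$$
EW^2\le\frac{qJ}{4\sigma t}\le\frac{J}{4\sigma^2t}.
$$
Changing one observation changes $W$ by at most $\sqrt J/(\sigma t)$, under either iia) or iib).

Since $\sigma^2\gamma^2t/(72J)\ge\mathcal E\ge1/2$, we have $EW\le\gamma/12$. McDiarmid's inequality gives
$$
P(W>\gamma/6)\le\exp\big(-\sigma^2\gamma^2t/(72J)\big)\le e^{-\mathcal E}.
$$

For a standard Laplace density shifted by $x$, the second moment of the likelihood ratio is
$$
\tfrac23e^{|x|}+\tfrac13e^{-2|x|}\le e^{9x^2/8},
$$
by Hoeffding's lemma. Hence, when $W\le\gamma/6$,
$$
\int(dQ_{G(\kappa)}/dQ_F)^2\,dQ_F\le e^{1/32}<1.04.
$$
The Cauchy–Schwarz inequality gives the first assertion. It also bounds the total variation distance by $\frac12\sqrt{0.04}=0.1$. □

*Lemma II.3:* Except with probability $40H_t^\beta$, we have $p_F(\kappa)\ge0.9$.

*Proof:* Under $Q_F$, formula (4.1) writes each $(z_{aj}-F_{aj})/\gamma$ as a sum of at most $J$ independent Laplace variables, with weights in $[0,1]$. Its moment generating function at $\pm1/2$ is at most $(4/3)^J$. Since $qm\le4^J$,
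$$
Q_F\{\|z-F\|_\infty>\eta\}\le2\cdot4^J(4/3)^Je^{-6J}<1/20.
$$

The channel from $\boldsymbol S$ to $\boldsymbol Y$ is memoryless, with
$$
V^*(j\mid a)=(1-\eta)\int_{C_j}w_a\,dy+\eta/m.
$$
Its table is within $\eta$ of $F$. Hence $V^*\in\mathcal V(z)$ whenever $\|z-F\|_\infty\le\eta$. Theorem 3.2 and Fubini's theorem give
$$
E\,Q_F\{z:\|z-F\|_\infty\le\eta,\ D_z(\boldsymbol Y)\ne\kappa\}\le2H_t^\beta.
$$
Apply Markov's inequality at level $1/20$. □

*Lemma II.4:* Except with probability $e^{-\mathcal E}$,
$$
\sum_lp_F(l)\exp\big\{\alpha d(l)-\lambda(d_A(l)-d_A(\kappa))\big\}\le e^{\mathcal E}. \tag{A7}
$$

*Proof:* Condition on $(\kappa,\boldsymbol Y)$. This fixes $p_F$, and the pairs $(1_{\{i\in A\}},X_i)$ remain independent. Since $V^*(j\mid a)\le B/m$,
$$
P(i\in A\mid\kappa,\boldsymbol Y)=\frac{\eta/m}{V^*(Y_i\mid S_i)}\ge\frac\eta B.
$$

Given also that $i\in A$, the observation $X_i$ has density $w_{S_i}$. If $s_{li}\ne S_i$, the variable $\rho(s_{li},X_i)-\rho(S_i,X_i)$ then lies in $[-1,1]$ and has mean at least $\lambda$. By Hoeffding's lemma, its moment generating function at $-\lambda$ is at most $e^{-\lambda^2/2}\le1-\lambda^2/4$.

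Positions with $s_{li}=S_i$ cancel in $d_A(l)-d_A(\kappa)$. Therefore
$$
E\big[e^{-\lambda(d_A(l)-d_A(\kappa))}\mid\kappa,\boldsymbol Y\big]\le(1-\alpha)^{d(l)}\le e^{-\alpha d(l)}.
$$
The sum in (A7) thus has mean at most one, and Markov's inequality applies. □

We now finish the proof. The conclusions of Lemmas II.2–II.4 hold together except with probability $40H_t^\beta+2e^{-\mathcal E}$. We show that they imply $\hat\phi=\kappa$.

Combining them with Lemma II.1 gives, for all $k,l$,
$$
p_{G(k)}(\kappa)\ge0.8e^{-R(k)},\qquad p_{G(k)}(l)^2\le1.04e^{2R(k)}p_F(l). \tag{A8}
$$
Take $k=k_r$ and $l=k_{r+1}$. Comparing $l$ with $\kappa$ in (4.2) gives
$$
p_{G(k)}(l)^2e^{-\lambda d_A(l)}\ge p_{G(k)}(\kappa)^2e^{-\lambda d_A(\kappa)}.
$$
By (A8),
$$
p_F(l)e^{-\lambda(d_A(l)-d_A(\kappa))}\ge\frac{0.64}{1.04}e^{-4R(k)}\ge e^{-4R(k)-1/2}.
$$
Keeping only this term in (A7), we obtain $\alpha d(l)\le\mathcal E+\frac12+4R(k)$. By (A6),
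$$
R(k_{r+1})\le\frac1{80}+\frac{R(k_r)}{20}.
$$

Initially $R(k_0)\le\alpha t/\Theta\le t/320$. Since $20^{-L}\le1/t$,
$$
R(k_L)\le\frac1{76}+\frac1{320}<0.02.
$$
Now (A8) gives $p_{G(k_L)}(\kappa)>1/2$. The weights sum to one, so (4.3) returns $\kappa$. □

## Appendix III
## Proofs from Section V

### Proof of Corollaries 5.1–5.3

Condition on the training data. In Corollaries 5.1 and 5.2, we have $\lambda\le\delta^2/4$ for large $t$. In Corollary 5.3 this is assumed. Lemma 3.1 shows that Theorem 4.1 applies except with probability $r_n$.

For Corollary 5.1, the exponent in (4.4) is at least $c\log^2t$. The bounds on $\beta_t$ follow from (3.1) and ib).

For the other two, (2.2) and Lemma 2.1 give
$$
H_t^\beta\le(t\log q+2)P_t(\phi_0)^{1/4}\exp(\chi^2\beta^2t/4). \tag{A9}
$$
In Corollary 5.2, we have $\beta^2t\le t^{(\varepsilon+\varepsilon')/2+o(1)}=o(t^\varepsilon)$. The exponent in (4.4) is at least $ct^{(\varepsilon+\varepsilon')/2}/\log^4t$. Both terms of (4.4) are therefore $o(e^{-t^{\varepsilon'}})$.

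In Corollary 5.3, formula (3.2) gives $\beta^2t\le C_1x$. If $C\ge\chi^2C_1+4$, then (A9) is at most $(t\log q+2)e^{-x}$. The exponent in (4.4) is a constant multiple of $x$. □

### Proof of Proposition 5.4

Exchanging the rows of the channel has the same effect on $\boldsymbol X$ as exchanging the signals. For each fixed value of the training data, the two error probabilities therefore sum to one.

The two training laws $P,P'$ have Hellinger affinity $\varrho^{2n}$. The unconditional error probabilities sum to at least $\int\min(dP,dP')\ge\varrho^{4n}/2$. The last assertion is the Bhattacharyya bound. □

### Proof of Proposition 5.5

Let the input be $a\in\{-1,1\}$. The channel $W_v$ outputs $(y,j)$, where $j$ is uniform on $\{1,2\}$ and $y\in\{-1,1\}$. Given $j$, we have $y\ne a$ with probability $1/4+(-1)^jv$. Take $u=2t^{(\varepsilon-1)/4}$, which is at most $1/8$ for large $t$. Our two channels are $W_u$ and $W_{-u}$.

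With uniform input, the output is uniform for every $v$, and the posterior of the input is affine in $v$. Let $I_v$ be the mutual information. The binary entropy has second derivative at most $-4$, so $I_{\pm u}\ge I_0+2u^2$.

Draw $M=\lceil e^{t(I_0+u^2)}\rceil$ signals independently and uniformly. Since $I_0<0.14$, a union bound shows that they are distinct and satisfy iib) with $\sigma=1/10$, with probability $1-o(1)$.

Put $\imath=\sum_i\log(4W_v(X_i\mid S_i))$. We use two standard bounds [15], valid for $x>0$ after averaging over the signals:

- The MAP error probability is at most $P(\imath\le\log(M-1)+x)+e^{-x}$.
- Any detector is correct with probability at most $P(\imath\ge\log M-x)+e^{-x}$.

The summands of $\imath$ have range less than two. Take $x=tu^2/2$ and apply Hoeffding's inequality. The average MAP error probability under $W_{\pm u}$ is at most $2e^{-2t^\varepsilon}$. The same bound holds for the average success probability of any detector under $W_0$. By Markov's inequality, the required MAP bounds hold for all but an $o(1)$ fraction of the signal sets.

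Fix $\tilde\rho$, and write $\tilde d(\boldsymbol s)=\sum_i\tilde\rho(s_i,X_i)$. Averaged over the other signals, the conditional success probability is $\Psi_{\boldsymbol X}(\tilde d(\boldsymbol S))$. Here $\Psi_{\boldsymbol X}$ is nonincreasing, takes values in $[0,1]$, and does not depend on $v$.

Given a uniform $\boldsymbol X$, draw $\boldsymbol S^+$ and $\boldsymbol S^-$ independently from the product posteriors for $u$ and $-u$. Exchange their coordinates independently with probability $1/2$. This produces words $\boldsymbol S',\boldsymbol S''$, each with the posterior law for $v=0$.

The exchange preserves the sum of the two distances. The smaller new distance is thus at most the larger old one, and
$$
\Psi_{\boldsymbol X}(\tilde d(\boldsymbol S'))+\Psi_{\boldsymbol X}(\tilde d(\boldsymbol S''))\ge\Psi_{\boldsymbol X}(\tilde d(\boldsymbol S^+))+\Psi_{\boldsymbol X}(\tilde d(\boldsymbol S^-))-1.
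$$
Taking expectations, the average error probabilities under $W_u$ and $W_{-u}$ sum to at least $1-4e^{-2t^\varepsilon}$, for every $\tilde\rho$.

The relative entropy between the two channels is at most $37u^2$ per training sample. By Pinsker's inequality, the training laws have total variation distance at most $\sqrt{37nu^2}\le1/4$. The average sum of the two error probabilities of the trained detector is therefore at least $3/4-o(1)$.

Discarding the exceptional $o(1)$ fraction of signal sets leaves one for which this sum is at least $2/3$. □
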